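# Opinion Dynamics with Stubborn Agents: When One Path per Agent Determines the Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a social network repeatedly average the opinions of their neighbors, while some of them remain attached to their initial opinions. Ghaderi and Srikant bounded the convergence time $T$ of this process by the congestion of a family of paths, one from each agent to the stubborn agents. Their bounds can be of order $T^{3/2}$ for every choice of paths. We determine how accurate such a bound becomes when the edges are also given lengths. Consider a connected, undirected, unweighted network with $n$ agents and maximum degree $d_{\max}$, whose nonzero stubbornness levels are bounded away from zero. We prove that there exist edge lengths and one path per agent with congestion $O(T+d_{\max}\sqrt T\log n)$, and that this order is optimal in the worst case. If $d_{\max}\log n=o(\sqrt T)$, the congestion is $(1+o(1))T$. The last conclusion also holds for arbitrary stubbornness levels when the number of stubborn agents is fixed and $d_{\max}^3\log^2 n=o(n)$. The proof combines a length estimate for paths that descend the principal eigenvector with the theorem of Marcus, Spielman and Srivastava.

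## I. Introduction

How long does a population take to settle on its opinions when some of its members resist persuasion? The influence of these members reaches everyone else through the links of the network. It is therefore natural to connect each agent to a stubborn agent by a path, and to expect slow convergence when many long paths must share a link.

Ghaderi and Srikant [1] turned this picture into upper bounds on the convergence time $T$, and complemented them with a lower bound based on cuts. The two do not match, and they left the tightening of the bounds open for networks with fully stubborn agents. This paper asks whether one path per agent carries enough information to recover $T$. We show that it does, including the leading constant, provided that the edges are given suitable lengths and $T$ is above an explicit threshold.

### A. Related Work

The dynamics are those of Friedkin and Johnsen [2]. The upper bounds in [1] adapt the path methods of Diaconis and Stroock [3] and Sinclair [4]. Kahale [5] studied variable edge lengths for the spectral gap of a reversible chain. He showed that, when each demand may also be split over many paths, the best bound is within a factor $O(\log^2 n)$ of the truth, and that this factor can occur. For birth–death chains, weighted bounds of this kind are exact [6].

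Other estimates of $T$ use different information. On rapidly mixing graphs, $T$ is close to a mean hitting time [7], and Pirani and Sundaram [8] obtained tight estimates for Erdős–Rényi and random regular graphs. On general graphs, the discrete form of Maz'ya's inequality determines $T$ within a factor of four from the capacities of all sets of agents [9], [10]. These results do not address the accuracy of a bound with one path per agent, and we know of no earlier result of that kind for general networks with stubborn agents.

Passing from split demands to single paths is an unsplittable flow problem. The theorem of Dinitz, Garg and Goemans [11] allows an additive error equal to the largest demand. This does not suffice here, because our demands are proportional to an eigenvector whose entries can differ by very large factors. We use instead the theorem of Marcus, Spielman and Srivastava [12], which has been applied to other rounding problems on graphs, for example in [13].

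### B. Contributions

Our main result, Theorem 1, is a converse to the path bound. It gives edge lengths and one path per agent whose congestion $\eta$ satisfies
$$T\le \eta\le(\sqrt T+\sqrt\Lambda)^2,$$
where $\Lambda=O(d_{\max}\sqrt T\log n)$ if the nonzero stubbornness levels are bounded away from zero. If each agent may use as many paths as it has neighbors, the factor $d_{\max}$ disappears. Theorem 2 shows that the resulting order $T+d_{\max}\sqrt T\log n$ cannot be improved. For bounded degrees and fully stubborn agents, the threshold is thus $T\asymp\log^2 n$. Far above it the method is asymptotically exact, and far below it the method can lose an unbounded factor.

Corollary 2 treats the regime of the scaling laws in [1]. With a fixed number of stubborn agents and $d_{\max}^3\log^2n=o(n)$, the optimized upper and lower bounds agree up to $1+o(1)$, for all locations and all levels of stubbornness.

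Lemmas 1 and 2 adapt known ideas and are included for completeness. The main new estimate is Lemma 3. Theorem 1 is an existence result built from the principal eigenvector, and it does not give a closed formula for $T$.

### C. Organization

Section II describes the model. Section III develops the bounds and states the main theorem. Section IV derives scaling laws and shows their sharpness, and Section V concludes. The proofs are in the appendices.

### D. Basic notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\preceq$ for the positive semidefinite order. Logarithms are natural, and $z_+=\max(z,0)$.

## II. Model and Definitions

Let $\mathcal G(\mathcal V,\mathcal E)$ be a connected simple undirected graph on $n\ge2$ agents, with degrees $d_i$. Agent $i$ has stubbornness $K_i\in[0,\infty]$ and updates its opinion by
$$x_i(t+1)=\frac{\sum_{j\sim i}x_j(t)+K_ix_i(0)}{d_i+K_i}.$$
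Agents with $K_i=\infty$ never change their opinions and form the set $\mathcal S_F$ of *fully stubborn* agents. Those with $0<K_i<\infty$ form the set $\mathcal S_P$ of *partially stubborn* agents. We assume that $\mathcal S=\mathcal S_F\cup\mathcal S_P$ and $\mathcal U=\mathcal V\setminus\mathcal S_F$ are nonempty. Put $K_{\min}=\min_{j\in\mathcal S_P}K_j$, with $K_{\min}=\infty$ if $\mathcal S_P$ is empty.

As in [1], form a weighted graph $\hat{\mathcal G}(\hat{\mathcal V},\hat{\mathcal E})$. Every edge $e\in\mathcal E$ has weight $w_e=1$, and every $j\in\mathcal S_P$ is joined to a new vertex $u_j$ by an edge of weight $K_j$. The *boundary* is $\mathcal B=\mathcal S_F\cup\{u_j:j\in\mathcal S_P\}$. For $i\in\mathcal U$, let $w_i=d_i+K_i$.

The distance from equilibrium evolves under the matrix $A=(w_{ij}/w_i)_{i,j\in\mathcal U}$. If $\lambda_A$ is its largest eigenvalue, the *convergence time* of [1] is $T=1/(1-\lambda_A)\ge1$. By the Rayleigh principle,
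$$T=\max_{f}\frac{\sum_{i\in\mathcal U}w_if_i^2}{\mathcal D(f)},\qquad \mathcal D(f)=\sum_{\{x,y\}\in\hat{\mathcal E}}w_{xy}(f_x-f_y)^2,\tag{1}$$
where $f$ ranges over nonzero functions on $\hat{\mathcal V}$ that vanish on $\mathcal B$.

A *routing* $\Gamma$ assigns to each $i\in\mathcal U$ a random self-avoiding path $\gamma_i$ from $i$ to $\mathcal B$. We say that agent $i$ *uses $k_i$ paths* if $\gamma_i$ is uniform on a list of $k_i$ paths, with repetitions allowed. The routings in [1] have $k_i=1$ for all $i$, and we call these *single-path routings*.

For a path $\gamma$, let $|\gamma|$ be its number of edges and let $|\gamma|_w=\sum_{e\in\gamma}1/w_e$. Given lengths $\ell_e>0$, write $\ell(\gamma)=\sum_{e\in\gamma}\ell_e$. The *congestion* is
$$\eta(\Gamma,\ell)=\max_{e\in\hat{\mathcal E}}\frac1{w_e\ell_e}\sum_{i\in\mathcal U}w_i\,\mathbb E\big[\ell(\gamma_i)\mathbf 1\{e\in\gamma_i\}\big],\tag{2}$$
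where edges are unoriented. Let $\eta^*$ be the minimum of (2) over all lengths and all single-path routings.

## III. Convergence Time

### A. Bounds with edge lengths

To a path $\gamma$, associate the vector $a_\gamma\in\mathbb R^{\hat{\mathcal E}}$ with entries $w_e^{-1/2}\mathbf 1\{e\in\gamma\}$, so that $\|a_\gamma\|^2=|\gamma|_w$. Put
$$Q_\Gamma=\sum_{i\in\mathcal U}w_i\,\mathbb E\big[a_{\gamma_i}a_{\gamma_i}^{\mathsf T}\big].$$
The following lemma adapts the method of [5] and is proved in Appendix A.

**Lemma 1.** *For every routing $\Gamma$,*
$$T\le\|Q_\Gamma\|=\min_{\ell>0}\eta(\Gamma,\ell).\tag{3}$$
*Moreover,*
$$T=\max_{\ell\ge0,\ \ell\ne0}\frac{\sum_{i\in\mathcal U}w_i\,\mathrm{dist}_\ell(i,\mathcal B)^2}{\sum_ew_e\ell_e^2}.\tag{4}$$

The lengths $\ell_e=1/w_e$ and $\ell_e=1$ give the two upper bounds of [1, Lemmas 6 and 7]. Taking $\ell$ in (4) to be the indicator of a cut gives the lower bound of [1, Lemma 8]. The next example shows that the upper bound needs both variable lengths and paths that separate after meeting.

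**Example 1.** Let $R=2^h$ with $h\ge1$. Take two complete binary trees of depth $h$, with roots $s$ and $v$, and join corresponding leaves by $R$ disjoint paths of $R$ edges each. Join $v$ by a bridge to the root of a third complete binary tree, of depth $2h$. Let $s$ be fully stubborn and all other agents non-stubborn. Then $d_{\max}=3$ and $n=\Theta(R^2)$.

Route every agent towards $s$, making uniform random choices while moving from $v$ to the leaves of its tree. Let $\ell_e=\sum_iw_i\mathbb P(e\in\gamma_i)$. With these lengths, (2) is at most the largest length of a path. The total weight is at most $3n$. By symmetry, $\ell_e\le3n2^{-t}$ at depth $t\ge1$ of each tree, $\ell_e\le3n/R$ on the parallel paths, and $\ell_e\le3n$ on the bridge. Hence $T\le15n$. The cut around $s$ gives $T\ge(n-1)/2$.

On the other hand, at least $R^2$ agents must cross the bridge along paths of at least $R$ edges. Both upper bounds of [1] are therefore at least $R^3=\Theta(T^{3/2})$, for every choice of paths.

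Lengths do not help if the paths never separate after meeting, as in a shortest-path tree. The same $R^2$ agents then share $R$ edges, and the indicator vector of these edges shows that $\|Q_\Gamma\|\ge R^3$.

### B. Canonical bounds via descent paths

On each connected component of the subgraph induced by $\mathcal U$, let $\phi>0$ be a Perron eigenvector of the corresponding block of $A$. Set $\phi=0$ on $\mathcal B$. On such a component,
$$\sum_yw_{xy}(\phi_x-\phi_y)=\mu\,w_x\phi_x,\tag{5}$$
where $\mu\ge1/T$ depends only on the component. Define the flow, outflow and inflow by
$$J(x,y)=w_{xy}(\phi_x-\phi_y)_+,\qquad F^+_x=\sum_yJ(x,y),\qquad F^-_x=\sum_yJ(y,x).$$
Then (5) becomes
$$F_x^+-F_x^-=\mu\,w_x\phi_x>0.\tag{6}$$
The *descent path* from $i$ moves from $x$ to $y$ with probability $J(x,y)/F_x^+$ until it reaches $\mathcal B$. It is self-avoiding because $\phi$ strictly decreases along it. This is the usual path decomposition of an acyclic flow [14]. Let $\Gamma_\phi$ be the resulting routing.

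**Lemma 2.** $\|Q_{\Gamma_\phi}\|=T$.

The routing $\Gamma_\phi$ may spread one agent over exponentially many paths. To retain only one of them, we need these paths to be short from every starting point. This is not evident, since $\phi$ can be almost constant in one region and exponentially small in another.

**Lemma 3.** *For every $i\in\mathcal U$, the descent path from $i$ satisfies*
$$\mathbb E|\gamma_i|\le L:=\sqrt T\Big(2+\tfrac12\log\big(1+T|\mathcal E|\big)\Big).$$

At each step, either $\phi$ drops appreciably or the flow is appreciably increased by the source term in (6). The proof bounds these two effects together by a single logarithm. The estimate is in the spirit of Brooks's inequality between volume growth and the bottom of the spectrum [15]. Both lemmas are proved in Appendix B.

### C. One path per agent

**Theorem 1.** *Consider any network as in Section II. Let $k_i$, $i\in\mathcal U$, be positive integers, and put*
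$$\Delta=\max_{i\in\mathcal U}\frac{d_i}{k_i},\qquad \Lambda=1+\Delta\Big(1+L+\frac1{K_{\min}}\Big).$$
*There exist a routing $\Gamma$ in which each agent $i$ uses $k_i$ paths, and lengths $\ell>0$, such that*
$$T\le\eta(\Gamma,\ell)\le\big(\sqrt T+\sqrt\Lambda\big)^2.\tag{7}$$
*In particular, $\eta^*$ satisfies these bounds with $\Delta$ replaced by $d_{\max}$.*

The proof, in Appendix C, does not provide an efficient way to find the paths. When $T/\Lambda$ is large compared with $\log n$, independent sampling suffices.

**Lemma 4.** *Let $0<\delta<1$. For each agent $i$, independently draw $k_i$ descent paths, redrawing any path with $(w_i/k_i)|\gamma|_w>\Lambda/\delta$. The resulting routing satisfies*
$$\mathbb P\Big(\|Q_\Gamma\|>\frac{1+\delta}{1-\delta}\,T\Big)\le|\hat{\mathcal E}|\exp\Big(-\frac{\delta^3T}{3\Lambda}\Big).$$

## IV. Scaling Laws

### A. Any number of stubborn agents

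**Corollary 1.**

*(a) If $K_{\min}\ge c_0>0$, in particular if all stubborn agents are fully stubborn, then*
$$\eta^*\le\Big(\sqrt T+C\sqrt{d_{\max}\sqrt T\log n}\Big)^2,$$
*where $C$ depends only on $c_0$. Hence $\eta^*=O(T+d_{\max}\sqrt T\log n)$, and $\eta^*/T\to1$ if $d_{\max}\log n=o(\sqrt T)$.*

*(b) If, in addition, every ball of radius $t\ge1$ in $\mathcal G$ contains at most $c_1t^D$ agents, then*
$$\eta^*\le T+CT^{3/4}\sqrt{\log 2T},$$
*where $C$ depends only on $c_0,c_1,D$.*

*(c) For arbitrary stubbornness levels, $\eta^*\le Cd_{\max}(T+\sqrt T\log n)$ with an absolute constant $C$.*

*If each agent $i$ uses $d_i$ paths, (a) and (c) hold with $d_{\max}$ replaced by $1$.*

The corollary is proved in Appendix D. The next theorem, proved in Appendix E, shows that the order in (a) is optimal jointly in $d_{\max}$, $T$ and $n$.

**Theorem 2.** *Let $r,R\ge1$ and $H\ge2$ be integers with $2^H\ge rR$. There is a network, all of whose stubborn agents are fully stubborn, with*
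$$d_{\max}=3r,\qquad 2^H\le n\le2^{2H+1},\qquad R^2/3\le T\le24R^2,$$
*for which*
$$\eta^*\ge\max\Big\{T,\ \tfrac1{15}\,d_{\max}\sqrt T\log n\Big\}.$$

On these networks, $\eta^*/T\to\infty$ whenever $\sqrt T=o(d_{\max}\log n)$.

### B. Few stubborn agents

When stubborn agents are few and degrees are moderate, $T$ is automatically above the threshold, and no assumption on $K_{\min}$ is needed. The proof is in Appendix D.

**Corollary 2.** *Consider a sequence of networks with $n\to\infty$ and $(|\mathcal S|\,d_{\max})^3\log^2n=o(n)$. Then $\eta^*=(1+o(1))T$, uniformly over the locations and the levels of the stubborn agents.*

For a fixed number of stubborn agents, this covers the sparse families studied in [1]: rings, grids, and bounded-degree trees and expanders. With high probability it also covers the Erdős–Rényi and small-world graphs considered there, which have $d_{\max}=O(\log n)$. On all of them, the best single-path upper bound meets the lower bound (4) asymptotically. The same is true in Example 1.

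Some restriction on degrees is necessary. The complete graph with $s$ fully stubborn agents and no others has $T=(n-1)/s$, whereas $\eta^*\ge n-1$. For fixed $s$, allowing $d_i$ paths per agent restores the ratio $1+o(1)$, by Corollary 1.

## V. Concluding Remarks

The polynomial loss in the path bounds of [1] on networks such as Example 1 comes from the fixed choice of edge lengths. When the stubbornness levels are bounded away from zero and $\sqrt T$ is much larger than $d_{\max}\log n$, restricting each agent to one path costs only a factor $1+o(1)$. The order of this threshold is optimal.

Two questions remain open. We do not know whether the cross term $2\sqrt{T\Lambda}$ in (7) is necessary, or whether $\eta^*\le T+O(\Lambda)$. We also do not know how to find the paths efficiently all the way down to the threshold, since Lemma 4 needs an extra logarithmic factor.

## Appendix A: Proof of Lemma 1

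Let $f$ vanish on $\mathcal B$, and put $z_e=\sqrt{w_e}\,|f_x-f_y|$ for $e=\{x,y\}$. Every path $\gamma$ from $i$ to $\mathcal B$ satisfies $|f_i|\le a_\gamma^{\mathsf T}z$. Hence
$$\sum_iw_if_i^2\le z^{\mathsf T}Q_\Gamma z\le\|Q_\Gamma\|\,\mathcal D(f),$$
and (1) gives $T\le\|Q_\Gamma\|$.

Next put $z_e=\sqrt{w_e}\,\ell_e$. Then $\eta(\Gamma,\ell)=\max_e(Q_\Gamma z)_e/z_e$. Since $Q_\Gamma$ is symmetric and entrywise nonnegative, this maximum is at least $\|Q_\Gamma\|$ by the Collatz–Wielandt inequality. Equality holds if $z$ is a positive Perron vector on each irreducible block of $Q_\Gamma$, with any positive values on unused edges. This proves (3).

For (4), the function $f=\mathrm{dist}_\ell(\cdot,\mathcal B)$ satisfies $\mathcal D(f)\le\sum_ew_e\ell_e^2$, so every quotient in (4) is at most $T$. Conversely, let $f$ attain (1) and take $\ell_{xy}=|f_x-f_y|$. Then $\mathrm{dist}_\ell(i,\mathcal B)\ge|f_i|$, so the quotient is at least $T$. ∎

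## Appendix B: Proofs of Lemmas 2 and 3

Descent paths from different components of $\mathcal U$ use disjoint sets of edges. We may therefore work in one component, with its value of $\mu$.

*Proof of Lemma 2.* Let $\nu_x=\sum_i\mu w_i\phi_i\,\mathbb P(\gamma_i\text{ visits }x)$. By the Markov property,
$$\nu_x=\mu w_x\phi_x+\sum_{y:\,\phi_y>\phi_x}\nu_y\frac{J(y,x)}{F_y^+}.$$
Induction in decreasing order of $\phi$, together with (6), gives $\nu_x=F_x^+$. Thus, for $e=\{x,y\}$ with $\phi_x>\phi_y$,
$$\sum_i\mu w_i\phi_i\,\mathbb P(e\in\gamma_i)=J(x,y)=w_e(\phi_x-\phi_y).\tag{8}$$
Give this edge the length $\phi_x-\phi_y$. Edges on which $\phi$ is constant are unused, and receive any positive length. Every descent path from $i$ then has length exactly $\phi_i$. By (8), the congestion on every used edge is $1/\mu\le T$. Lemma 1 completes the proof. ∎

*Proof of Lemma 3.* Write the path as $X_0=i,X_1,\dots,X_N$, where $X_N\in\mathcal B$ and $N\le n$. Define
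$$Y=\sum_{t=0}^{N-1}\left[\Big(1-\frac{\phi_{X_{t+1}}}{\phi_{X_t}}\Big)+\Big(1-\frac{F^-_{X_t}}{F^+_{X_t}}\Big)\right].$$
We bound $\mathbb EY$ from below and from above.

*Lower bound.* Put $b_x=F_x^+/(w_x\phi_x)$. Given $X_t=x\in\mathcal U$, the first term in the bracket has mean
$$\frac{\sum_yw_{xy}(\phi_x-\phi_y)_+^2}{F_x^+\phi_x}\ge\frac{(F_x^+)^2/w_x}{F_x^+\phi_x}=b_x,$$
by the Cauchy–Schwarz inequality. The second term equals $\mu/b_x$, by (6). Since $b_x+\mu/b_x\ge2\sqrt\mu\ge2/\sqrt T$,
$$\mathbb EY\ge\frac{2}{\sqrt T}\,\mathbb EN.\tag{9}$$

*Upper bound.* Let $Z=1$ if $N=1$, and otherwise let
$$Z=\frac{\phi_i}{\phi_{X_{N-2}}}\prod_{t=1}^{N-2}\frac{F^+_{X_t}}{F^-_{X_t}}.$$
The inflows here are positive, because the path has entered these vertices. Apply $1-z\le\log(1/z)$ to the first term of $Y$ for $0\le t\le N-3$, and to the second term for $1\le t\le N-2$. At most four terms remain, each at most one. Therefore
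$$Y\le4+\log Z.\tag{10}$$

To estimate $\mathbb EZ$, fix a descending path $x_0=i,x_1,\dots,x_m$ inside $\mathcal U$, with $m\ge1$. The event that $N=m+1$ and $X_t=x_t$ for all $t\le m$ has probability at most $\prod_{t=0}^{m-1}J(x_t,x_{t+1})/F^+_{x_t}$. Its contribution to $\mathbb EZ$ is therefore at most
$$\frac{\phi_i}{F_i^+}\cdot\frac{J(x_{m-1},x_m)}{\phi_{x_{m-1}}}\cdot\prod_{t=1}^{m-1}\frac{J(x_{t-1},x_t)}{F^-_{x_t}}.\tag{11}$$
The first factor is at most $1/(\mu w_i)\le T$, by (6). The second is at most one, because edges inside $\mathcal U$ have weight one.

For the last factor, consider the ascending walk that moves from $y$ to $x$ with probability $J(x,y)/F_y^-$ and stops where $F_y^-=0$. The product in (11) is the probability that this walk, started at $x_{m-1}$, begins with $x_{m-1},\dots,x_0$. The walk visits $i$ at most once. For a fixed endpoint $x_{m-1}$, these products therefore sum to at most one over descending paths of all lengths from $i$.

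It follows that the terms (11) with a given last edge sum to at most $T$. Each edge of $\mathcal E$ has at most one descending orientation, so
$$\mathbb EZ\le1+T|\mathcal E|.\tag{12}$$
By (9), (10) and Jensen's inequality, $2\,\mathbb EN/\sqrt T\le4+\log(1+T|\mathcal E|)$, as required. ∎

## Appendix C: Proofs of Theorem 1 and Lemma 4

We use two published results.

**Marcus–Spielman–Srivastava** [12, Theorem 1.4]. *If $v_j$ are finitely many independent, finitely supported random vectors in $\mathbb R^d$, with $\sum_j\mathbb E\,v_jv_j^{\mathsf T}=I$ and $\mathbb E\|v_j\|^2\le\epsilon$, then $\|\sum_jv_jv_j^{\mathsf T}\|\le(1+\sqrt\epsilon)^2$ with positive probability.*

**Matrix Chernoff bound** [16]. *If $M_j$ are finitely many independent random positive semidefinite $d\times d$ matrices, with $\|M_j\|\le\rho$ and $\|\sum_j\mathbb EM_j\|=\sigma$, then for $0<\delta\le1$,*
$$\mathbb P\Big(\Big\|\sum_jM_j\Big\|\ge(1+\delta)\sigma\Big)\le d\,e^{-\delta^2\sigma/(3\rho)}.$$

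The equalities in the two hypotheses may be replaced by $\preceq I$ and $\le\sigma$, respectively. To see this, restore equality by adding small deterministic positive semidefinite summands of rank one. Removing them afterwards cannot increase the norm.

*Proof of Theorem 1.* We first show that descent paths satisfy
$$\frac{w_i}{k_i}\,\mathbb E|\gamma_i|_w\le\Lambda\qquad(i\in\mathcal U).\tag{13}$$
Only the last edge of a descent path can have a weight different from one. Lemma 3 thus gives $\mathbb E|\gamma_i|_w\le L+1/K_{\min}$. This proves (13) when $K_i=0$.

Suppose that $i\in\mathcal S_P$, and let $p$ be the probability that the first step is not to $u_i$. The flow from $i$ to $u_i$ is $K_i\phi_i$, and the remaining outflow is at most $d_i\phi_i$. Hence $w_ip\le d_i$. Conditioning on the first step,
$$\begin{aligned}
w_i\,\mathbb E|\gamma_i|_w&\le\frac{w_i(1-p)}{K_i}+w_ip\Big(1+L+\frac1{K_{\min}}\Big)\\
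&=1+\frac{d_i-w_ip}{K_i}+w_ip\Big(1+L+\frac1{K_{\min}}\Big)\\
&\le1+d_i\Big(1+L+\frac1{K_{\min}}\Big).
\end{aligned}$$
Dividing by $k_i$ proves (13).

Now draw independent descent paths $\gamma_{i,t}$ for $i\in\mathcal U$ and $1\le t\le k_i$, and put
$$v_{i,t}=\sqrt{\frac{w_i}{k_iT}}\;a_{\gamma_{i,t}}.$$
These vectors are finitely supported. Lemma 2 gives $\sum_{i,t}\mathbb E\,v_{i,t}v_{i,t}^{\mathsf T}=Q_{\Gamma_\phi}/T\preceq I$, and (13) gives $\mathbb E\|v_{i,t}\|^2\le\Lambda/T$. By the Marcus–Spielman–Srivastava theorem, some outcome defines a routing $\Gamma$ with
$$\|Q_\Gamma\|=T\,\Big\|\sum_{i,t}v_{i,t}v_{i,t}^{\mathsf T}\Big\|\le T\big(1+\sqrt{\Lambda/T}\big)^2.$$
Lemma 1 supplies lengths with $\eta(\Gamma,\ell)=\|Q_\Gamma\|\ge T$. These lengths are chosen after the paths, and need not be those of Lemma 2. ∎

*Proof of Lemma 4.* By (13) and Markov's inequality, each draw is accepted with probability at least $1-\delta$. For the accepted paths, the matrices $(w_i/k_i)a_\gamma a_\gamma^{\mathsf T}$ are independent and have norm at most $\Lambda/\delta$. The sum of their expectations is $\preceq Q_{\Gamma_\phi}/(1-\delta)$. Apply the matrix Chernoff bound with $\rho=\Lambda/\delta$ and $\sigma=T/(1-\delta)$. ∎

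## Appendix D: Proofs of Corollaries 1 and 2

We first show how to discard very small stubbornness levels. Let $0<\kappa\le\delta\le1/2$, and suppose that
$$\sum_{j\in\mathcal S_P:\,K_j<\kappa}K_jf_j^2\le\delta\,\mathcal D(f)\tag{14}$$
for every $f$ vanishing on $\mathcal B$. Make the agents in this sum non-stubborn, and mark the quantities of the new network with primes.

Then $\mathcal D'\ge(1-\delta)\mathcal D$ is positive definite, so some stubborn agent remains. Also $K'_{\min}\ge\kappa$ and $w_i'\le w_i\le(1+\delta)w_i'$. By (1), $T'\le T/(1-\delta)$. A routing of the new network is a routing of the original one, and its congestion increases by a factor of at most $1+\delta$. Theorem 1 therefore gives
$$\eta^*\le(1+\delta)\Big(\sqrt{\frac T{1-\delta}}+\sqrt{\Lambda'}\Big)^2,\qquad \Lambda'\le Cd_{\max}\Big(\sqrt T\log(Tn)+\frac1\kappa\Big),\tag{15}$$
with an absolute constant $C$.

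*Proof of Corollary 1.* (a) Applying Cauchy–Schwarz along a path to $\mathcal B$ gives $f_i^2\le(n+1/K_{\min})\mathcal D(f)$. Since $\sum_{j\in\mathcal S_P}K_jf_j^2\le\mathcal D(f)$, it follows that $T\le1+2|\mathcal E|(n+1/c_0)$. Hence $L=O(\sqrt T\log n)$, and Theorem 1 applies.

(b) We refine (12). If the last edge in (11) ends at graph distance $t\ge1$ from $i$, then $N\ge t$. The growth assumption bounds the degrees, so $O(t^D)$ edges end within distance $t$ of $i$. Summing over dyadic ranges of $t$ gives $\mathbb E[Z/N^{D+1}]\le CT$. By (9), (10) and Jensen's inequality,
$$\frac{2\,\mathbb EN}{\sqrt T}\le4+\log(CT)+(D+1)\log\mathbb EN.$$
Thus $\mathbb EN=O(\sqrt T\log2T)$. Use this bound in place of $L$ in the proof of Theorem 1.

(c) By (1), $\sum_jf_j^2\le T\mathcal D(f)$. So (14) holds with $\kappa=1/(2T)$ and $\delta=1/2$. Now apply (15) and $\sqrt T\log T=O(T)$.

When $k_i=d_i$ we have $\Delta=1$, and the same arguments prove the last assertion. ∎

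*Proof of Corollary 2.* Write $s=|\mathcal S|$ and $d=d_{\max}$. Taking $f$ in (1) to be the indicator of the non-stubborn agents gives
$$T\ge\frac{n-s}{sd}.\tag{16}$$
Let $m=\min\{n,\lfloor\sqrt T\rfloor\}$. Each agent $j$ belongs to a connected set of $m$ agents. Every $x$ in this set satisfies $(f_j-f_x)^2\le m\,\mathcal D(f)$. Averaging $f_j^2\le2f_x^2+2(f_j-f_x)^2$ over the set yields
$$f_j^2\le\Big(\frac{2T}m+2m\Big)\mathcal D(f)\le\frac{4T}m\,\mathcal D(f).$$
For fixed $\delta\in(0,1/2]$, condition (14) therefore holds with $\kappa=\delta m/(4sT)$. By (15) and (16),
$$\frac{\Lambda'}T=O\Big(\frac{d\log(Tn)}{\sqrt T}+\frac{sd}{\delta m}\Big)=O\left(\sqrt{\frac{sd^3\log^2n}{n}}+\frac1\delta\sqrt{\frac{(sd)^3}{n}}\right)\longrightarrow0.$$
Thus $\limsup\eta^*/T\le(1+\delta)/(1-\delta)$. Let $\delta\to0$. ∎

## Appendix E: Proof of Theorem 2

First let $r=1$. Take a complete binary tree of depth $H$ and replace each edge by a path of $R$ edges, called a *segment*. Number the levels of the segments $1,\dots,H$ from the root. Make the leaves fully stubborn and all other agents non-stubborn.

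For the lower bound on $T$, let $\ell$ in (4) be the indicator of the edges at level $H$. Each such segment contributes $R$ to the denominator. It contributes at least $\sum_{t=1}^Rt^2\ge R^3/3$ to the numerator, if the weight of its top vertex is shared equally with its sibling. Hence $T\ge R^2/3$.

For the upper bound, route every agent away from the root, choosing uniformly at each branching. Give the edges at level $j$ length $2^{-j/2}$, and put $c=(1-2^{-1/2})^{-1}$. The expected total weight of the paths whose first edge lies in a given segment is at most $2(R-1)+3/2\le2R$. If that segment is at level $j$, each such path has length at most $cR2^{-j/2}$. It enters a given descendant segment at level $k$ with probability $2^{j-k}$. The congestion of an edge at level $k$ is therefore at most
$$2^{k/2}\sum_{j\le k}2R\cdot2^{j-k}\cdot cR2^{-j/2}\le2c^2R^2\le24R^2.$$
Lemma 1 gives $T\le24R^2$.

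For general $r$, replace each vertex by $r$ copies with the same stubbornness, and each edge by a complete bipartite graph. The matrix $A$ becomes its tensor product with the $r\times r$ averaging matrix, so $T$ is unchanged. Now $d_{\max}=3r$ and
$$2^H\le n=r\big(1+R(2^{H+1}-2)\big)\le2^{2H+1}.$$
In particular, $\log n\le2H$.

A copy $i$ of the root has weight $2r$ and is at distance $RH$ from $\mathcal B$. Every single-path routing thus satisfies
$$\|Q_\Gamma\|\ge w_i\|a_{\gamma_i}\|^2\ge2rRH\ge\frac{d_{\max}}3\sqrt{\frac T{24}}\,\log n\ge\frac1{15}\,d_{\max}\sqrt T\log n.$$
Together with (3), this proves the theorem. ∎
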